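\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Smooth Tests with Diagnostic Components\\ for Elliptical Distributions with an Arbitrary Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

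\begin{document}
\maketitle

\begin{abstract}
Ducharme and Lafaye de Micheaux built a smooth test for an elliptical family on a graded orthonormal basis of polynomials. Their basis theorem assumes a moment generating function, and their test assumes a regular likelihood. We remove both assumptions. Every elliptical law with a continuous radial distribution has a complete orthonormal basis of bounded functions with the same grading and the same types of irreducible blocks. This basis depends on the law in a Lipschitz way, with a constant that does not involve the generator. It follows that the three diagnostic components of the test have independent normal limits, uniformly over generators, when location, scatter and shape are estimated and up to $n^{1-\epsilon}$ terms are used. A second basis gives independent $\chi^2$ limits for a fixed number of terms and any given generator, with no correction for estimation.
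\end{abstract}

\section{Introduction}

An elliptically contoured (EC) density on $\R^m$ is proportional to
\begin{equation}\label{eq:density}
\phi\big((x-\mu)^TV^{-1}(x-\mu)\big),
\end{equation}
where $\phi$ is called the generator. Generators other than that of the multivariate normal (MVN) are used to model heavy tails, a bounded support or a sharp central peak. A goodness-of-fit (GoF) test for \eqref{eq:density} should allow for all of these. It should also be affine invariant and omnibus, and it should give diagnostic (Dx) information on which part of the model fails.

Ducharme and Lafaye de Micheaux \cite{DL} approach this problem through Neyman's smooth test \cite{N37}. Their main result \cite[Theorem 3.1]{DL} splits the square integrable functions into spaces $\Pi_k$ of orthogonal polynomials of degree $k$, and each $\Pi_k$ into irreducible blocks for the orthogonal group. The test statistic of order $K$ then splits as $\cQ_K=\cU_K+\cI_K+\cR_K$. The components are aimed at the uniformity of the direction, its independence from the radius, and the law of the radius.

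That theorem assumes a moment generating function and a fixed support, so it excludes every Student distribution. The limit theory of \cite{DL} also needs finite Fisher information, a regular maximum likelihood estimator, a known generator and a fixed $K$. In their Section 7 the authors ask what becomes of the decomposition when the information does not exist, and when a shape parameter is estimated.

We prove the following for $m\geq2$.
\begin{itemize}
\item The graded decomposition exists for every generator, with bounded basis functions. The coordinates on which the basis is built are Lipschitz in the law, with an absolute constant (Theorem \ref{thm:basis}).
\item For every generator there is also a basis whose terms of order $k\geq3$ are insensitive to affine perturbations, to first order (Theorem \ref{thm:second}). For fixed $K$ the components then have the independent $\chi^2$ limits that \cite{DL} finds for the MVN (Theorem \ref{thm:fixed}). This answers the first question.
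\item For $(\log n)^3\leq K\leq n^\beta$ with $\beta<1/m$, the components have independent normal limits, uniformly in the generator. Estimating location, scatter and shape does not change these limits (Theorem \ref{thm:expansion} and Corollary \ref{cor:null}). This answers the second question for growing $K$.
\end{itemize}

Products of a function of the radial rank and a spherical harmonic are due to Beran \cite{Beran}. He used a growing number of them to test ellipticity, under regularity conditions. The underlying coordinates are the polar form of the center-outward distribution function \cite{CGHH}. Algeri \cite{Algeri} obtains Dx information from a product basis after a Rosenblatt transform, which depends on the choice of axes. Completeness of polynomials for spherical laws is studied in \cite{BT}. Other recent tests use characteristic functions \cite{CJMZ}, Wasserstein distances \cite{HMS}, or correlations between radius and direction \cite{ZF}.

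For composite hypotheses on the line, smooth tests of growing order in regular models are treated in \cite{IKL}. Fromont and Laurent \cite{FL} minimize their statistic over a location-scale family and calibrate it by its value at the true parameter, and we borrow this device. Their power bound assumes a compact parameter set, a Lipschitz null density and exponential moments, and it loses a factor $\sqrt{\log n}$. The new tool here is the stability inequality \eqref{eq:stab}. It is proved from symmetry alone and takes the place of a Taylor expansion in the parameter. We know of no earlier limit theory for such components that holds for all generators.

Section \ref{sec:setting} states the problem and Section \ref{sec:stat} constructs the bases. Section \ref{sec:UIR} gives the limit theorems, Section \ref{sec:ex} treats examples and Section \ref{sec:power} studies power. Section \ref{sec:concl} lists what remains open. All proofs are in Appendix \ref{app}.

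\section{The smooth test problem for general elliptical distributions}\label{sec:setting}

Let $\Omega_m$ be the unit sphere of $\R^m$, $m\geq2$, and let $\mathcal O(m)$ be the orthogonal group. A \emph{parameter} is a triple $\xi=(\mu,A,F)$, where $\mu\in\R^m$, $A$ is an invertible matrix, and $F$ is a continuous distribution function on $[0,\infty)$ with $F(0)=0$. Let $P_\xi$ be the law of $\mu+RA^{-1}U$, where $R\sim F$ is independent of $U$ and $U$ is uniform on $\Omega_m$. Every density \eqref{eq:density} is of this form, with $V^{-1}=A^TA$. For $O\in\mathcal O(m)$, the parameter $O\xi=(\mu,OA,F)$ gives the same law.

We observe independent $X_1,\dots,X_n$ with an atomless law $P$ and empirical measure $\hat P$. Given a family $\cF$ of radial distribution functions, let $\Xi$ be the set of all parameters with $F\in\cF$. We test
\[
H_0:\ P=P_\xi\ \text{ for some }\xi\in\Xi .
\]

\noindent\emph{Assumption} F: In the supremum norm, $\cF$ is closed and is covered by at most $\varepsilon^{-v}$ balls of radius $\varepsilon$, for every $0<\varepsilon\leq1/2$.
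\medskip

For a single generator, which is the problem of \cite{DL}, this holds with $v=0$ and is no restriction. It also holds, for some $v$, if $F$ is a Lipschitz function of a shape parameter in a compact subset of $\R^p$.

Call $\{x:q(x)\leq0\}$ a \emph{quadric set} if $q$ is a polynomial of degree at most $2$. Let $\cC$ be the class of Boolean combinations of two quadric sets, and put
\[
d(P,P')=\sup_{D\in\cC}|P(D)-P'(D)| .
\]
This Kolmogorov-type distance is affine invariant. Since $\cC$ is a Vapnik--Chervonenkis (VC) class, $\E\, d(\hat P,P)\leq Cn^{-1/2}$ \cite{VW}. The bounded differences inequality then gives
\begin{equation}\label{eq:VC}
\Pr\{d(\hat P,P)>\delta\}\leq C/n,\qquad \delta=\sqrt{(\log n)/n}.
\end{equation}

Each parameter defines coordinates
\[
W_\xi(x)=(T_\xi(x),U_\xi(x))=\Big(F(\|A(x-\mu)\|),\ \frac{A(x-\mu)}{\|A(x-\mu)\|}\Big)\in[0,1]\times\Omega_m ,
\]
where $U_\xi(\mu)$ is the first coordinate vector. Under $P_\xi$, $W_\xi$ has the uniform law $\lambda$ on $[0,1]\times\Omega_m$. We give this space the metric
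\[
\dist\big((t,u),(t',u')\big)=|t-t'|+\angle(u,u')/\pi .
\]

\section{The smooth test statistic}\label{sec:stat}

\subsection{Construction of the bases}

We keep the indexing of \cite{DL}. Let $\Psi_{i,\ell}$, $1\leq\ell\leq e_m(i)$, be a basis of the spherical harmonics of degree $i$, orthonormal for the uniform law. Put $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos(\pi jt)$ for $j\geq1$. Define
\begin{equation}\label{eq:basis}
\pi_{k,j,\ell}(t,u)=\varphi_j(t)\Psi_{k-2j,\ell}(u),\qquad k\geq0,\quad 0\leq j\leq[k/2],\quad 1\leq\ell\leq e_m(k-2j).
\end{equation}
A term with $k\geq1$ has type $\cU$ if $j=0$, type $\cR$ if $k=2j$, and type $\cI$ otherwise.

\begin{thm}\label{thm:basis}
Let $\xi=(\mu,A,F)$ be any parameter and $P$ any atomless law.

\smallskip
i) The bounded functions $\pi_{k,j,\ell}\circ W_\xi$ form a complete orthonormal basis of $L^2(P_\xi)$. If $\Pi_{k,j}$ denotes their span for fixed $k$ and $j$, then
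\[
L^2(P_\xi)=\bigoplus_{k\geq0}\Pi_k,\qquad \Pi_k=\bigoplus_{j=0}^{[k/2]}\Pi_{k,j},\qquad \dim\Pi_k=\binom{m+k-1}{k}.
\]
Each $\Pi_{k,j}$ has dimension $e_m(k-2j)$ and is irreducible under $\mathcal O(m)$ acting on $A(x-\mu)$. For an invertible affine map $\gamma(x)=Bx+b$ and $\gamma^*\xi=(\gamma(\mu),AB^{-1},F)$,
\begin{equation}\label{eq:equiv}
W_{\gamma^*\xi}\circ\gamma=W_\xi .
\end{equation}

ii) Let $X\sim P$ and consider the coefficients $\E\,\pi_{k,j,\ell}(W_\xi(X))$. Those of type $\cU$ all vanish if and only if $U_\xi(X)$ is uniform. Those of type $\cR$ all vanish if and only if $\|A(X-\mu)\|\sim F$. When either of these holds, those of type $\cI$ all vanish if and only if $T_\xi(X)$ and $U_\xi(X)$ are independent.

\smallskip
iii) For any second parameter $\xi'=(\mu',A',F')$ there is $O\in\mathcal O(m)$, depending only on $A$ and $A'$, such that
\begin{equation}\label{eq:stab}
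\int\dist(W_\xi,W_{O\xi'})\,dP\ \leq\ 55\,\{d(P,P_\xi)+d(P,P_{\xi'})\}.
\end{equation}
\end{thm}

Parts \emph{i}) and \emph{ii}) are elementary, and the substance is in \emph{iii}). It says that two EC laws that both fit $P$ assign nearly the same coordinates to most points. The functions $F$ and $F'$ may differ, may be singular, and need have no moments. In particular, under $H_0$ a minimum $d$-distance fit recovers the coordinates, up to rotation, with mean error $O_P(n^{-1/2})$ for every generator.

\begin{rem}
Inequality \eqref{eq:stab} is sharp up to its constant. Take $P=P_\xi$ and change only $F$, to $F'=F+\varepsilon F(1-F)$ with $0<\varepsilon<1$. The left side is at least $\varepsilon/6$ for every $O$, while $d(P_\xi,P_{\xi'})\leq\varepsilon/4$.
\end{rem}

\begin{rem}
In \cite[Theorem 3.1]{DL} the polynomial spaces $\Pi_k$ are called affine invariant. This cannot hold literally, since at $\mu=0$ the function $x_1$ lies in $\Pi_1$ and $x_1+1$ does not. What an invariant test needs is \eqref{eq:equiv} together with the orthogonal invariance of the blocks. Note also that the polynomial $\cU$-coefficients are multiples of $\E[R^k\Psi_{k,\ell}(U)]$. Unlike those in \emph{ii}), they can be nonzero when $U$ is uniform but depends on $R$.
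\end{rem}

For a fixed number of terms it is better to adapt the radial functions to $F$.

\begin{thm}\label{thm:second}
Let $F$ be any radial distribution function as in Section \ref{sec:setting}, and let $Y\sim P_{(0,I,F)}$. There are functions $s_{j,i}$ such that
\[
\tilde\pi_{k,j,\ell}(y)=s_{j,k-2j}(\|y\|)\,\Psi_{k-2j,\ell}(y/\|y\|),
\]
indexed as in \eqref{eq:basis}, form a complete orthonormal basis of $L^2(P_{(0,I,F)})$ with $\tilde\pi_{0,0,1}=1$. The dimensions and the irreducibility are as in Theorem \ref{thm:basis} i). For $k\geq3$, each $\tilde\pi_{k,j,\ell}$ is a constant plus a function in $C_c^\infty(\R^m\setminus\{0\})$, and
\begin{equation}\label{eq:insens}
\E\,\tilde\pi_{k,j,\ell}(Y+b+MY)=O(\|b\|^2+\|M\|^2)
\end{equation}
as the vector $b$ and the matrix $M$ tend to $0$.
\end{thm}

Making test functions orthogonal to nuisance scores is Neyman's idea \cite{N59}. Theorem \ref{thm:second} carries it out for a complete basis, whether or not scores exist.

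\subsection{The test statistic}

Fix an order $K$. For $\cS\in\{\cU,\cI,\cR\}$, let $\bpi_\cS$ be the vector of the functions \eqref{eq:basis} of type $\cS$ with $1\leq k\leq K$. Let $\bpi_\cQ$ contain all three types. Write $\nu_\cS$ for the length of $\bpi_\cS$, and set
\[
\theta_\cS(P,\xi)=\int\bpi_\cS\circ W_\xi\,dP,\qquad \cS_K(\xi)=n\|\theta_\cS(\hat P,\xi)\|^2 .
\]
When the order must be shown, we write $\bpi_K,\nu_K,\theta_K$ for $\bpi_\cQ,\nu_\cQ,\theta_\cQ$. Thus $\nu_K=\binom{m+K}{m}-1$, and
\begin{equation}\label{eq:UIR}
\cQ_K(\xi)=\cU_K(\xi)+\cI_K(\xi)+\cR_K(\xi).
\end{equation}
Under $P_\xi$, the joint law of these statistics depends only on $m$, $n$ and $K$. Let $q_{n,K}$ be the $(1-\alpha)$-quantile of $\cQ_K(\xi)$ under this law. One table of these values serves all generators.

Fix $0<\beta<1/m$ and put $K_+=[n^\beta]$ and $\nu_+=\nu_{2K_+}$. We first discard the parameters that fit badly, keeping
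\[
\hat\Xi=\{\xi\in\Xi:\ d(\hat P,P_\xi)\leq\delta,\ \ \cQ_{2K_+}(\xi)\leq2\nu_+\}.
\]
The test rejects $H_0$ when
\begin{equation}\label{eq:test}
\cQ_K^*=\inf_{\xi\in\hat\Xi}\cQ_K(\xi)>q_{n,K},\qquad\text{where }\inf\emptyset=\infty .
\end{equation}

\section{Invariance and the $\cQ=\mathcal{UIR}$ decomposition}\label{sec:UIR}

If the sample is transformed by an invertible affine map $\gamma$, then by \eqref{eq:equiv} the set $\hat\Xi$ becomes $\gamma^*\hat\Xi$. So $\cQ_K^*$ is invariant, and so is each term of \eqref{eq:UIR} at an equivariant estimator. The approximate minimizers used below can be chosen equivariantly: send $m+1$ affinely independent observations to a fixed simplex, minimize, and map back.

We begin with fixed $K$. Given estimators $\hat\mu$ and $\hat A$, let $\tilde\cS_K$ be the sum of
\[
\Big\{n^{-1/2}\sum_{a=1}^n\tilde\pi_{k,j,\ell}\big(\hat A(X_a-\hat\mu)\big)\Big\}^2
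\]
over the indices of type $\cS$ with $3\leq k\leq K$.

\begin{thm}\label{thm:fixed}
Fix $K\geq4$ and let $P=P_{(\mu,A,F)}$, with $F$ arbitrary and known. Suppose that $\hat\mu-\mu$ and $\hat A^T\hat A-A^TA$ are $o_P(n^{-1/4})$. Then $\tilde\cU_K,\tilde\cI_K,\tilde\cR_K$ converge jointly to independent $\chi^2$ variables. The degrees of freedom of each equal its number of terms. For every $F$, an estimator that minimizes $d(\hat P,P_{(\mu,A,F)})$ over $(\mu,A)$ to within $1/n$ satisfies the hypothesis, with rate $O_P(n^{-1/2})$.
\end{thm}

No correction matrix appears, and any sufficiently accurate estimator may be used.

We now return to the basis \eqref{eq:basis} and let
\begin{equation}\label{eq:range}
(\log n)^3\leq K\leq K_+ .
\end{equation}
From here on $m$, $v$ and $\beta$ are fixed, while $\cF$, $P$ and $K$ may change with $n$. The limits are therefore uniform in all three. Positive constants $C,c$ depend only on $m,v,\beta$ unless indicated otherwise. Put
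\[
Z_\cS(\xi)=\frac{\cS_K(\xi)-\nu_\cS}{\sqrt{2\nu_\cS}},\qquad
\tau_\cS(\xi)=\frac{n\|\theta_\cS(P,\xi)\|^2}{\sqrt{2\nu_\cS}},\qquad
\kappa=\sqrt{\nu_+/n}\,\log n .
\]
The population counterpart of $\hat\Xi$ is
\[
\Xi_P=\{\xi\in\Xi:\ d(P,P_\xi)\leq2\delta,\ \ \|\theta_{2K_+}(P,\xi)\|\leq\kappa\}.
\]

\begin{thm}\label{thm:expansion}
Suppose that Assumption F and \eqref{eq:range} hold, and let $P$ be atomless.

\smallskip
i) $\Pr\{\hat\Xi\subset\Xi_P\}\to1$. If $P=P_{\xi_0}$ with $\xi_0\in\Xi$, then $\Pr\{\xi_0\notin\hat\Xi\}\leq Cn^{-c}$.

\smallskip
ii) If $\Xi_P\neq\emptyset$, there are random variables $N_\cS$, not depending on $\xi$, such that
\begin{equation}\label{eq:expansion}
\sup_{\xi\in\Xi_P}\frac{|Z_\cS(\xi)-N_\cS-\tau_\cS(\xi)|}{1+\tau_\cS(\xi)}=o_P(1),\qquad \cS\in\{\cU,\cI,\cR,\cQ\}.
\end{equation}
Moreover $(N_\cU,N_\cI,N_\cR)\Rightarrow N(0,I_3)$ and $N_\cQ\Rightarrow N(0,1)$.
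\end{thm}

Near the null model, each component is thus a standard normal variable shifted only by coefficients of its own type. No empirical rescaling is needed to read it as a diagnostic.

\begin{cor}\label{cor:null}
Under the same conditions, let $P=P_{\xi_0}$ with $\xi_0\in\Xi$. Suppose that $\hat\xi\in\Xi$ satisfies one of the following:

\smallskip
a) it minimizes $Z_\cU+Z_\cI+Z_\cR$ over $\hat\Xi$ to within $1/n$, whenever $\hat\Xi\neq\emptyset$;

b) the Hellinger distance from $P_{\hat\xi}$ to $P_{\xi_0}$ is $O_P(n^{-1/2})$.

\smallskip\noindent
Then $Z_\cS(\hat\xi)=Z_\cS(\xi_0)+o_P(1)$ for each $\cS$, and $(Z_\cU,Z_\cI,Z_\cR)(\hat\xi)\Rightarrow N(0,I_3)$.
\end{cor}

Choice \emph{a}) is available for every generator. Choice \emph{b}) avoids computing $\hat\Xi$ in regular models.

\section{Applications to some EC distributions}\label{sec:ex}

\subsection{The multivariate normal distribution}

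Corollary \ref{cor:null} \emph{b}) applies to the sample mean and covariance, with up to $n^{1-\epsilon}$ terms. The polynomial basis allows far fewer terms, even when the parameters are known.

\begin{prop}\label{prop:hermite}
Let $P=N(0,I_m)$, and let $\cQ_K^{\rm pol}$ be the smooth test statistic formed from the orthonormal polynomials of degrees $1,\dots,K$. If $K/\log n\to\infty$, then $\cQ_K^{\rm pol}/\nu_K\to0$ in probability.
\end{prop}

Since $\chi^2_{\nu}/\nu\to1$, the $\chi^2$ approximation fails for this basis beyond order $(\log n)^m$ terms.

\subsection{Student and power exponential distributions}

Take $\phi(y)=(1+y/a)^{-(m+a)/2}$ or $\phi(y)=\exp(-y^a)$, with unknown $a$ in a compact subinterval of $(0,\infty)$. The derivative in $a$ of the radial density is bounded in $L^1$, so Assumption F holds. The Fisher information is locally bounded, so any $\sqrt n$-consistent estimator of $(\mu,V,a)$ satisfies \emph{b}). This includes the Cauchy law, for which no nonconstant polynomial is square integrable.

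\subsection{The Pearson type II distribution}

For $\phi(y)=(1-y)^a\mathbf 1\{y<1\}$, the calculation in \cite[Appendix C]{DL} requires a known $a>1$. Theorem \ref{thm:fixed} covers every $a>-1$, including the uniform law on an ellipsoid. Corollary \ref{cor:null} \emph{a}) covers an unknown $a$ in any compact subinterval of $(-1,\infty)$.

\section{Performance of the test}\label{sec:power}

We measure the departure from $H_0$ that is visible at order $K$ by
\[
\Delta_K(P)=\inf_{\xi\in\Xi}\ \max\{\|\theta_K(P,\xi)\|,\ d(P,P_\xi)\}.
\]
This is affine invariant. For fixed $\xi$, the maximum increases with $K$ to the square root of the $\chi^2$ divergence of $P$ from $P_\xi$. Let $\mathcal A_K(\tau)$ be the set of atomless $P$ with $n\Delta_K^2(P)\geq\tau\sqrt{2\nu_K}$. Let $\Phi$ be the standard normal distribution function, with $\Phi(z_\alpha)=1-\alpha$.

\begin{thm}\label{thm:power}
Suppose that Assumption F and \eqref{eq:range} hold. Fix $\alpha\in(0,1)$ and $\tau>0$.

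\smallskip
i) Under any null law, test \eqref{eq:test} rejects with probability at most $\alpha+Cn^{-c}$, and this probability tends to $\alpha$.

ii) For fixed $\cF$, the test is consistent against every fixed atomless alternative.

iii) Its power is at least $\Phi(\tau-z_\alpha)-o(1)$, uniformly on $\mathcal A_K(\tau)$.

iv) Suppose also that $\beta<2/(m+4)$, which is automatic for $m\geq4$. Then every test of asymptotic level $\alpha$ has minimal power at most $\Phi(\tau-z_\alpha)+o(1)$ on $\mathcal A_K(\tau)$.
\end{thm}

In the range of \emph{iv}), the test is therefore asymptotically maximin for the separation $\Delta_K$, whatever the generator. Part \emph{ii}) is due to the screening by $d$. Part \emph{iv}) uses Ingster's method of random signs \cite{IS}, with \eqref{eq:stab} to keep the random alternatives away from the whole null family.

\section{Conclusions}\label{sec:concl}

The graded basis and the $\cQ=\mathcal{UIR}$ decomposition require neither moments nor a regular likelihood. Some limitations remain. An unknown shape parameter is treated only for growing $K$. The Dx expansion \eqref{eq:expansion} concerns laws close to the null model; under a fixed alternative $\hat\Xi$ is eventually empty, and we give no limit law for the components there. Finally, $\hat\Xi$ is expensive to compute, and we have not studied the accuracy of the limits at moderate $n$.

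\appendix
\section{Proofs and auxiliary results}\label{app}

We use the standard facts on spherical harmonics in \cite[Chapter 1]{DX}: completeness, irreducibility, and the identity $\sum_\ell\Psi_{i,\ell}^2=e_m(i)$. Matrix norms are Hilbert--Schmidt (HS) or operator (op). For $0\leq t<1$, put $r_F(t)=\max\{r:F(r)\leq t\}$.

\subsection{Proof of Theorem \ref{thm:basis}}\label{app:basis}

\emph{Proof of i).} If $R\sim F$, then $F(R)$ is uniform and $r_F(F(R))=R$ almost surely. So $g\mapsto g\circ W_\xi$ is an isometry of $L^2(\lambda)$ onto $L^2(P_\xi)$. The functions \eqref{eq:basis} list each product $\varphi_j\Psi_{i,\ell}$ exactly once, so they form a complete orthonormal basis of $L^2(\lambda)$. The group $\mathcal O(m)$ acts on $\Pi_{k,j}$ as it does on the harmonics of degree $k-2j$, hence irreducibly. The sum $\sum_je_m(k-2j)$ is the dimension of the homogeneous polynomials of degree $k$. Finally, \eqref{eq:equiv} follows from $AB^{-1}(\gamma(x)-\gamma(\mu))=A(x-\mu)$.

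\medskip
\emph{Proof of ii).} The $\varphi_j$, the $\Psi_{i,\ell}$ and their products span dense subspaces of the continuous functions on $[0,1]$, on $\Omega_m$ and on the product. Their integrals therefore determine a law. This proves the first claim, and shows that the $\cR$-coefficients vanish exactly when $F(R)$ is uniform, where $R=\|A(X-\mu)\|$. That is equivalent to $R\sim F$, because
\[
\{F(R)<F(r)\}\subset\{R\leq r\}\subset\{F(R)\leq F(r)\}.
\]
Independence means that $\E\varphi_j\Psi_{i,\ell}=\E\varphi_j\,\E\Psi_{i,\ell}$ for all $i,j\geq1$ and all $\ell$. The right side is zero if one marginal is uniform.

\medskip
\emph{Proof of iii).} By \eqref{eq:equiv} and the invariance of $d$, assume that $\xi=(0,I,F)$. By the polar decomposition, choose $O$ so that $O\xi'=(b,A,F')$ with $A$ symmetric and positive definite. Write $P_0=P_\xi$, $P_1=P_{\xi'}$ and $\varepsilon=d(P_0,P_1)$. Let $(T,U)=W_\xi$ and $(T',U')=W_{O\xi'}$.

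\emph{Step 1: two reflections.} The law $P_0$ is symmetric about $0$, and $P_1$ is symmetric about $b$. Thus $P_1(D+2b)=P_1(-D)$ and $P_0(-D)=P_0(D)$. It follows that
\begin{equation}\label{eq:reflect}
|P_0(D+2b)-P_0(D)|\leq2\varepsilon,\qquad D\in\cC .
\end{equation}

\emph{Step 2: removing the shift.} Call $D$ monotone if $s\mapsto\mathbf 1_D(x+sb)$ is nondecreasing for all $x$, or nonincreasing for all $x$. In that case $D$, $D+b$ and $D+2b$ are nested in this order. So \eqref{eq:reflect} gives $P_0(D\triangle(D+b))\leq2\varepsilon$ for monotone $D\in\cC$.

Let $S=\{q\leq0\}$ be a quadric set. Write $q(x+sb)=q(x)+s\,l(x)+as^2$. Here $l$ is affine, $a$ is constant and $l(x+sb)=l(x)+2as$. If $a>0$, then $S$ is the intersection of the monotone sets $S\cup\{l\leq0\}$ and $S\cup\{l>0\}$. If $a\leq0$, then $S$ is the union of the monotone sets $S\cap\{l>0\}$ and $S\cap\{l\leq0\}$. All four sets belong to $\cC$. Hence
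\begin{equation}\label{eq:shift}
P_0(S\triangle(S+b))\leq4\varepsilon ,
\end{equation}
and $P_0(D\triangle(D+b))\leq8\varepsilon$ for every $D\in\cC$. The centered law $P_2=P_{(0,A,F')}$ satisfies $P_2(D)=P_1(D+b)$. Therefore
\begin{equation}\label{eq:centered}
d(P_0,P_2)\leq9\varepsilon .
\end{equation}

\emph{Step 3: the radial coordinate.} Fix $t\in(0,1)$. Put $r=r_F(t)$, $r'=r_{F'}(t)$ and
\[
E_0=\{\|x\|\leq r\},\qquad E_2=\{\|Ax\|\leq r'\},\qquad \Gamma=\{r\|Ax\|\leq r'\|x\|\}.
\]
These are quadric sets, and $\Gamma$ is a cone. We have $E_0\cap\Gamma\subset E_2$ and $E_2\cap\Gamma^c\subset E_0$. Hence
\[
P_0(E_0\triangle E_2)=\sum_{G\in\{\Gamma,\Gamma^c\}}|P_0(E_2\cap G)-P_0(E_0\cap G)| .
\]
Radius and direction are independent under each law, so $P_0(E_0\cap G)=tP_0(G)$ and $P_2(E_2\cap G)=tP_2(G)$. By two uses of \eqref{eq:centered}, each summand is at most $18\varepsilon$. Now $\{T\leq t\}=E_0$ and $\{T'\leq t\}=E_2+b$. By \eqref{eq:shift}, their symmetric difference has $P_0$-measure at most $40\varepsilon$. It belongs to $\cC$, so its $P$-measure is at most $40\varepsilon+d(P,P_0)$. Integrating in $t$ gives
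\begin{equation}\label{eq:radial}
\int|T-T'|\,dP\leq40\varepsilon+d(P,P_0).
\end{equation}

\emph{Step 4: the direction.} Use coordinates in which $A$ is diagonal, with entries $a_1\geq\dots\geq a_m$. Put $\omega=\arctan(a_1/a_m)-\pi/4\in[0,\pi/4)$. The quadric set $\{|x_1|\leq|x_m|\}$ has measure $1/2$ under $P_0$ and $1/2+2\omega/\pi$ under $P_2$. Thus
\begin{equation}\label{eq:shape}
2\omega/\pi\leq9\varepsilon .
\end{equation}
Also $\|2A/(a_1+a_m)-I\|_\op=(a_1-a_m)/(a_1+a_m)=\tan\omega$. For a unit vector $z$ this gives $\angle(z,Az)\leq\arcsin(\tan\omega)\leq2\omega$. Therefore
\[
P_0\big(\{z^Tx>0\}\triangle\{z^TAx>0\}\big)=\angle(z,Az)/\pi\leq9\varepsilon .
\]
By \eqref{eq:shift}, the set $D_z=\{z^Tx>0\}\triangle\{z^TA(x-b)>0\}\in\cC$ has $P_0(D_z)\leq13\varepsilon$. For $x\notin\{0,b\}$ and uniform $z\in\Omega_m$, the probability that $x\in D_z$ is $\angle(U(x),U'(x))/\pi$. Since $P$ is atomless, Fubini's theorem gives
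\[
\pi^{-1}\int\angle(U,U')\,dP\leq13\varepsilon+d(P,P_0).
\]
Add this to \eqref{eq:radial} and use $\varepsilon\leq d(P,P_0)+d(P,P_1)$. \qed

\subsection{Proof of Theorem \ref{thm:second}}

Write $Y=RU$. Let $g(ru)=s(r)\Psi(u)$, where $s\in C_c^\infty(0,\infty)$ and $\Psi$ is a harmonic of degree $i$. Then $\nabla g=s'\Psi u+r^{-1}s\nabla_\Omega\Psi$, where $\nabla_\Omega$ is the spherical gradient. The tangential parts of the fields $b$ and $Mu$ have spherical divergences $-(m-1)b^Tu$ and $\tr M-m\,u^TMu$. Integration by parts on the sphere gives
\begin{align*}
\E\,\nabla g(Y)^T(b+MY)={}&\Lambda_0(s)\frac{\tr M}{m}\E\Psi(U)+\Lambda_1(s)\,\E[\Psi(U)b^TU]\\
&+\Lambda_2(s)\,\E\Big[\Psi(U)\Big(U^TMU-\frac{\tr M}{m}\Big)\Big],
\end{align*}
where
\[
\Lambda_0(s)=\E[Rs'(R)],\quad \Lambda_1(s)=\E\Big[s'(R)+\frac{m-1}{R}s(R)\Big],\quad \Lambda_2(s)=\E[Rs'(R)+ms(R)].
\]
Set $\Lambda_i=0$ for $i\geq3$. The three functions multiplying $\Psi$ are harmonics of degrees $0$, $1$ and $2$. So the expectation vanishes for all $b$ and $M$ whenever $\Lambda_i(s)=0$.

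For $i\geq1$, let $H_i=L^2(F)$ and $\mathcal D_i=C_c^\infty(0,\infty)$. Let $H_0$ consist of the centered functions in $L^2(F)$, and let $\mathcal D_0=\{s-\E s(R):s\in C_c^\infty(0,\infty)\}$. Each $H_i$ is separable and infinite dimensional, and $\mathcal D_i$ is dense in it. The kernel of $\Lambda_i$ has codimension at most one in $\mathcal D_i$. Its closure therefore has codimension at most one in $H_i$, whether or not $\Lambda_i$ is bounded. Apply the Gram--Schmidt procedure to a countable dense subset of the kernel, and add one vector if needed. This gives a complete orthonormal basis of $H_i$ whose elements, except perhaps the first, lie in $\mathcal D_i\cap\ker\Lambda_i$.

For $i\geq1$, call this basis $s_{0,i},s_{1,i},\dots$. For $i=0$, call it $s_{1,0},s_{2,0},\dots$ and put $s_{0,0}=1$. The products $\tilde\pi_{k,j,\ell}$ are then complete and orthonormal, with the stated blocks. The possible exceptions $s_{0,1}$, $s_{0,2}$ and $s_{1,0}$ occur only at $k\leq2$.

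For $k\geq3$, the function $\tilde\pi_{k,j,\ell}$ is centered, and we have shown that the derivative of $\tilde\pi_{k,j,\ell}(Y+b+MY)$ at $(b,M)=0$ is centered too. The gradient of $\tilde\pi_{k,j,\ell}$ has compact support. So the first two derivatives in $(b,M)$ are bounded near $0$, uniformly in $Y$. Taylor's formula gives \eqref{eq:insens}. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Take $(\mu,A)=(0,I)$. The statistics do not change when $\hat A$ is multiplied on the left by an orthogonal matrix. So we may take $\hat A$ symmetric and positive definite. Then $\hat A(x-\hat\mu)=x+\hat b+\hat Mx$, with $\zeta=\|\hat b\|+\|\hat M\|=o_P(n^{-1/4})$. Let $g=\tilde\pi_{k,j,\ell}$ with $k\geq3$. Its first derivative in $(b,M)$ at $0$ is bounded and centered, so the same Taylor expansion gives
\[
n^{-1/2}\sum_ag(\hat A(X_a-\hat\mu))=n^{-1/2}\sum_ag(X_a)+O_P(\zeta)+O_P(\sqrt n\,\zeta^2).
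\]
Both remainders are $o_P(1)$. Orthonormality and the central limit theorem give the limit law.

For the minimum distance estimator, $d(P,P_{\hat\xi})\leq2d(\hat P,P)+1/n=O_P(n^{-1/2})$. It remains to show, in the notation of Section \ref{app:basis} with $F'=F$, that $\|b\|+\|A-I\|_\op\leq C_F\varepsilon$ for small $\varepsilon$.

Applied to a half-space, \eqref{eq:reflect} gives $P_0\{0<x_1\leq2\|b\|\}\leq2\varepsilon$. By conditioning on $R\leq r_F(1/2)$, the left side is at least $c_F\min(\|b\|,1)$. This bounds $b$. By \eqref{eq:shape}, $a_1/a_m\leq1+C\varepsilon$. Finally, $F(a_mr)\leq P_2\{\|x\|\leq r\}\leq F(a_1r)$. If $a_m>1$, then \eqref{eq:centered} gives $F(a_mr)-F(r)\leq9\varepsilon$ for all $r$. Summing along a geometric sequence from $r_1=r_F(1/4)$ to $r_2=r_F(3/4)$, we get
\[
\tfrac12\leq9\varepsilon\big\lceil\log(r_2/r_1)/\log a_m\big\rceil .
\]
So $\log a_m\leq C_F\varepsilon$. In the same way $\log(1/a_1)\leq C_F\varepsilon$. These three bounds on the eigenvalues give $\|A-I\|_\op\leq C_F\varepsilon$. \qed

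\subsection{Auxiliary results}

Since $\beta<1/m\leq1/2$, we have
\begin{equation}\label{eq:small}
K_+\delta+\kappa+\sqrt{\nu_+}\,\delta\leq Cn^{-c}.
\end{equation}
Under \eqref{eq:range}, we also have $c(\log n)^3\leq\nu_\cS\leq\nu_+$ for each $\cS$ and large $n$.

\begin{lem}\label{lem:gram}
For each $\cS$ and all $w,w'\in[0,1]\times\Omega_m$,
\begin{equation}\label{eq:lip}
\|\bpi_\cS(w)\|^2\leq2\nu_\cS,\qquad \|\bpi_\cS(w)-\bpi_\cS(w')\|\leq CK\sqrt{\nu_\cS}\,\dist(w,w').
\end{equation}
Let $\Sigma=\int(\bpi_K\bpi_K^T)\circ W_\xi\,dP$. If $\|\theta_{2K}(P,\xi)\|\leq\kappa$, then the blocks of $\Sigma-I$ satisfy
\begin{equation}\label{eq:gram}
\|(\Sigma-I)_{\cS\cS'}\|_\HS^2\leq2\min(\nu_\cS,\nu_{\cS'})\,\kappa^2 .
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:lip}, use $\varphi_j^2\leq2$ and $|\varphi_j'|\leq\sqrt2\pi j$, together with $\sum_\ell\Psi_{i,\ell}^2=e_m(i)$ and $\sum_\ell\|\nabla_\Omega\Psi_{i,\ell}\|^2=i(i+m-2)e_m(i)$.

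Label the entries of $\bpi_K$ as $\pi_a$. A product $\pi_a\pi_b$ lies in the span of the functions \eqref{eq:basis} with $k\leq2K$. With $g=\theta_{2K}(P,\xi)^T\bpi_{2K}$, it follows that $(\Sigma-I)_{ab}=\int\pi_a\pi_bg\,d\lambda$. Apply Bessel's inequality to the sum over $b$, and then sum over $a$ of type $\cS$. The left side of \eqref{eq:gram} is at most $\int\|\bpi_\cS\|^2g^2d\lambda\leq2\nu_\cS\kappa^2$. The roles of $\cS$ and $\cS'$ can be exchanged.
\end{proof}

\begin{lem}\label{lem:entropy}
For every law $Q$ and $\varepsilon\leq1/2$, the set $\Xi$ has an $\varepsilon$-net of size at most $\varepsilon^{-C}$ for the pseudometric $\int\dist(W_\xi,W_{\xi'})\,dQ$.
\end{lem}

\begin{proof}
Fix $F$. For $0\leq y<1$, the inequality $y<T_\xi(x)$ means $\|A(x-\mu)\|^2-r_F(y)^2>0$. These functions of $(x,y)$ lie in a linear space whose dimension is bounded in terms of $m$. So the $T_\xi$ form a VC subgraph class, with a bound on the index that does not depend on $F$. The subgraph of each coordinate of $U_\xi$ is described by a bounded number of polynomial inequalities of degree at most $4$. These coordinates therefore form VC subgraph classes too. A bounded VC subgraph class has $L^1(Q)$ covering numbers at most $\varepsilon^{-C}$, uniformly in $Q$ \cite[Theorem 2.6.7]{VW}. Combine these nets with the net of $\cF$ from Assumption F.
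\end{proof}

We use the following case of the local maximal inequality for VC type classes in \cite[Section 5]{CK}. Let $\mathcal H$ be a pointwise measurable class of symmetric functions of $r\in\{1,2\}$ observations, with $|h|\leq B$ and $\E h^2\leq\sigma^2$. Suppose that its $L^2(Q)$ covering numbers at radius $\varepsilon B$ are at most $(n/\varepsilon)^C$, for all laws $Q$ and all $\varepsilon\leq1$. Let $h^\circ$ be $h$ centered in each argument. Then, summing over distinct indices,
\begin{equation}\label{eq:max}
\E\sup_{h\in\mathcal H}\Big|n^{-r/2}\sum h^\circ(X_{a_1},\dots,X_{a_r})\Big|\leq C'\big\{\sigma(\log n)^{r/2}+Bn^{-1/2}(\log n)^r\big\}.
\end{equation}
Every $W_\xi$ is a pointwise limit of maps from one countable subfamily. By dominated convergence, \eqref{eq:max} then applies to the classes below after doubling $\sigma$. Probabilities are outer probabilities where needed.

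For a given $\cS$, write $p_\xi=\bpi_\cS\circ W_\xi$ and $p_\xi^\circ=p_\xi-\theta_\cS(P,\xi)$, and put
\[
V_\cS(\xi)=\frac1n\sum_{a\neq b}p_\xi^\circ(X_a)^Tp_\xi^\circ(X_b).
\]

\begin{lem}\label{lem:clt}
Assume \eqref{eq:range} and $\|\theta_{2K}(P,\xi_0)\|\leq\kappa$. Put $N_\cS=V_\cS(\xi_0)/\sqrt{2\nu_\cS}$. Then $(N_\cU,N_\cI,N_\cR)\Rightarrow N(0,I_3)$ and $N_\cQ\Rightarrow N(0,1)$.
\end{lem}

\begin{proof}
We use Theorem 1 of \cite{Hall}. Let $H=H_n$ be a symmetric kernel, centered in each argument, and let $G(x,y)=\E H(x,X_1)H(y,X_1)$. That theorem gives $n^{-1}\sum_{a\neq b}H(X_a,X_b)\Rightarrow N(0,1)$ provided that
\[
\E H^2\to\tfrac12,\qquad \E G^2+n^{-1}\E H^4\to0 .
\]
A law $P$ that depends on $n$ is allowed, since $X_a$ can be written as a function of a uniform variable.

Let $(w_\cU,w_\cI,w_\cR)$ be a unit vector, possibly depending on $n$. Let $D$ be the diagonal matrix with entries $w_\cS/\sqrt{2\nu_\cS}$ on block $\cS$. Then $\|D\|_\HS^2=1/2$ and $\|D\|_\op\to0$. Let $p^\circ$ be the centered version of $\bpi_K\circ W_{\xi_0}$, and let $\Gamma=\Sigma-\theta_K\theta_K^T$ be its covariance. The kernel of $\sum w_\cS N_\cS$ is $H(x,y)=p^\circ(x)^TDp^\circ(y)$. It has $\E H^2=\tr(D\Gamma)^2$ and $\E G^2=\tr(D\Gamma)^4$.

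These traces do not change if $D\Gamma$ is replaced by $D+J$, where
\[
J=\operatorname{sign}(D)\,|D|^{1/2}(\Gamma-I)|D|^{1/2}.
\]
By \eqref{eq:gram}, $\|J\|_\HS\leq C\kappa$. Hence $\E H^2\to1/2$ and $\E G^2\leq\|D+J\|_\op^2\|D+J\|_\HS^2\to0$. By \eqref{eq:lip}, $|H|\leq C\sqrt{\nu_K}$, so $n^{-1}\E H^4\leq C\nu_K/n\to0$. The Cram\'er--Wold device gives the joint limit. The choice $w_\cS=\sqrt{\nu_\cS/\nu_\cQ}$ gives the limit of $N_\cQ$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:expansion}}

Put $L_\xi(x,y)=p_\xi(x)^Tp_\xi(y)$. These kernels satisfy the covering condition of \eqref{eq:max} with $B=2\nu_\cS$. This follows from \eqref{eq:lip} and from Lemma \ref{lem:entropy}, applied to the average of the two marginals of $Q$.

\medskip
\emph{Proof of i).} Take the full vector of order $2K_+$. Then
\[
n\|\theta_{2K_+}(\hat P,\xi)-\theta_{2K_+}(P,\xi)\|^2\leq8\nu_++|V_\cQ(\xi)| .
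\]
By \eqref{eq:max} with $\sigma=B=2\nu_+$, the supremum over $\Xi$ is $O_P(\nu_+\log n)=o_P(n\kappa^2)$. On $\hat\Xi$ we have $\|\theta_{2K_+}(\hat P,\xi)\|\leq\sqrt{2\nu_+/n}=o(\kappa)$. With \eqref{eq:VC}, this proves the first claim. Under $P_{\xi_0}$, the statistic $\cQ_{2K_+}(\xi_0)$ has mean $\nu_+$ and variance at most $2\nu_++4\nu_+^2/n$. Chebyshev's inequality and \eqref{eq:VC} prove the second claim.

\medskip
\emph{Proof of ii).} Fix $\xi_0\in\Xi_P$ and take the $N_\cS$ of Lemma \ref{lem:clt}. Fix $\cS$, and write $\nu=\nu_\cS$ and $\theta_\xi=\theta_\cS(P,\xi)$. Expanding the square gives
\begin{equation}\label{eq:hoeffding}
\cS_K(\xi)=\frac1n\sum_a\|p_\xi(X_a)\|^2+V_\cS(\xi)+\frac{2(n-1)}{n}\sum_a\theta_\xi^Tp_\xi^\circ(X_a)+(n-1)\|\theta_\xi\|^2 .
\end{equation}
We treat the first three terms uniformly over $\xi\in\Xi_P$.

\emph{The diagonal term.} For $j\geq1$ we have $\varphi_j^2=1+\cos(2\pi jt)$. So $\|\bpi_\cS(t,u)\|^2-\nu$ depends only on $t$. It is a sum of functions $\sum_{j=1}^J\cos(2\pi jt)$, one for each harmonic, whose lengths $J\leq K$ add up to at most $\nu$. Each has integral $0$. Each has variation at most $CJ\log(J+1)$, by Bernstein's inequality in $L^1$ and the bound on the Lebesgue constant. On the event $d(\hat P,P)\leq\delta$, the empirical distribution function of the $T_\xi(X_a)$ is within $3\delta$ of the identity, because $\{T_\xi\leq t\}\in\cC$. Integration by parts and \eqref{eq:small} give
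\begin{equation}\label{eq:diag}
\Big|\frac1n\sum_a\|p_\xi(X_a)\|^2-\nu\Big|\leq C\nu\delta\log n=o(\sqrt\nu).
\end{equation}

\emph{The degenerate term.} We first bound $\E(L_\xi-L_{\xi_0})^2$. Replacing $\xi$ by $O\xi$ keeps it in $\Xi_P$ and changes $L_\xi$ only on a $P\otimes P$-null set. For this bound we may therefore assume, by \eqref{eq:stab}, that
\[
\int\dist(W_\xi,W_{\xi_0})\,dP\leq220\,\delta .
\]
Put $f=p_\xi-p_{\xi_0}$, $G=\E ff^T$ and $\Sigma_\xi=\E p_\xi p_\xi^T$. By \eqref{eq:lip}, $\tr G\leq C\nu K\delta$. In the order of symmetric matrices, $0\leq G\leq2(\Sigma_\xi+\Sigma_{\xi_0})$, so \eqref{eq:gram} gives $\|G\|_\HS\leq C\sqrt\nu$. Using \eqref{eq:gram} again,
\[
\tr(G\Sigma_\xi)\leq\tr G+\|G\|_\HS\|\Sigma_\xi-I\|_\HS\leq C\nu(K\delta+\kappa),
\]
and the same holds for $\Sigma_{\xi_0}$. Since $(L_\xi-L_{\xi_0})(x,y)=f(x)^Tp_\xi(y)+p_{\xi_0}(x)^Tf(y)$, we get
\[
\E(L_\xi-L_{\xi_0})^2\leq2\tr(G\Sigma_\xi)+2\tr(G\Sigma_{\xi_0})\leq C\nu n^{-c}.
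\]
Now \eqref{eq:max}, with $r=2$ and $B=4\nu$, gives
\begin{equation}\label{eq:degen}
\E\sup_{\Xi_P}|V_\cS(\xi)-V_\cS(\xi_0)|\leq C\sqrt\nu\,\big\{n^{-c/2}\log n+\sqrt{\nu/n}\,(\log n)^2\big\}=o(\sqrt\nu).
\end{equation}

\emph{The linear term.} Put $z_\xi=\theta_\xi/\max(\|\theta_\xi\|,1/n)$, which is an $n$-Lipschitz function of $\theta_\xi$. The functions $z_\xi^Tp_\xi$ are bounded by $\sqrt{2\nu}$. They satisfy the covering condition, by \eqref{eq:lip} and Lemma \ref{lem:entropy} applied to $(P+Q)/2$. By \eqref{eq:gram}, their second moments are at most $\sigma^2=1+\sqrt{2\nu}\,\kappa$. Let
\[
Y=\sup_{\Xi_P}\Big|n^{-1/2}\sum_az_\xi^Tp_\xi^\circ(X_a)\Big| .
\]
Since $\nu\geq c(\log n)^3$, inequality \eqref{eq:max} with $r=1$ gives
\[
\E Y\leq C\big(\sigma\sqrt{\log n}+\sqrt{\nu/n}\,\log n\big)=o(\nu^{1/4}).
\]
The third term of \eqref{eq:hoeffding}, divided by $\sqrt{2\nu}$, is in absolute value at most
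\[
\frac{2Y(\sqrt n\|\theta_\xi\|+n^{-1/2})}{\sqrt{2\nu}}\leq\frac{CY}{\nu^{1/4}}\big(1+\tau_\cS(\xi)\big).
\]
Together with \eqref{eq:diag} and \eqref{eq:degen}, this proves \eqref{eq:expansion}. \qed

\subsection{Proof of Corollary \ref{cor:null}}

Here $\xi_0\in\Xi_P$ and $\tau_\cS(\xi_0)=0$. By \eqref{eq:expansion}, it suffices to show that $\hat\xi\in\Xi_P$ with probability tending to one, and that $\tau_\cS(\hat\xi)=o_P(1)$ for the three types.

In case \emph{a}), $\xi_0\in\hat\Xi\subset\Xi_P$ with probability tending to one. On this event, $\sum Z_\cS(\hat\xi)\leq\sum Z_\cS(\xi_0)+1/n$. Then \eqref{eq:expansion} gives $(1-o_P(1))\sum\tau_\cS(\hat\xi)\leq o_P(1)$.

In case \emph{b}), let $h^2=\int(\sqrt{dP}-\sqrt{dP_{\hat\xi}})^2$. We have $d(P,P_{\hat\xi})\leq h=o_P(\delta)$. By the Cauchy--Schwarz inequality, for any bounded $g$,
\[
\Big|\int g\,d(P-P_{\hat\xi})\Big|\leq h\big(\|g\|_{L^2(P)}+\|g\|_{L^2(P_{\hat\xi})}\big).
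\]
Take for $g$ a combination of basis functions at $\hat\xi$ with a unit coefficient vector. With \eqref{eq:lip}, this gives $\|\theta_{2K_+}(P,\hat\xi)\|\leq Ch\sqrt{\nu_+}=o_P(\kappa)$. So $\hat\xi\in\Xi_P$ with probability tending to one. With \eqref{eq:gram}, the same inequality then gives
\[
n\|\theta_\cS(P,\hat\xi)\|^2\leq4nh^2(1+\sqrt{2\nu_\cS}\,\kappa)=o_P(\sqrt{\nu_\cS}),
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:hermite}}

Let $p$ be the vector of orthonormal Hermite polynomials of degrees $1,\dots,K$. Mehler's formula with $z=e^{-1/K}$ gives
\[
\|p(x)\|^2\leq z^{-K}(1-z^2)^{-m/2}\exp\Big(\frac{z\|x\|^2}{1+z}\Big)\leq CK^{m/2}e^{\|x\|^2/2}.
\]
Let $D$ be the ball of radius $2\sqrt{\log n}$ about $0$. Then $nP(D^c)\to0$, so with probability tending to one we may replace $p$ by $p\mathbf 1_D$. By Bessel's inequality, $\|\E p\mathbf 1_D\|^2=\|\E p\mathbf 1_{D^c}\|^2\leq P(D^c)$. The truncated statistic therefore has mean at most
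\[
\E\|p\|^2\mathbf 1_D+nP(D^c)\leq C(K\log n)^{m/2}+o(1)=o(\nu_K).
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:power}}

Write $\nu=\nu_K$ and $Z^*=(\cQ_K^*-\nu)/\sqrt{2\nu}$. By Theorem \ref{thm:expansion} at the true parameter, $(q_{n,K}-\nu)/\sqrt{2\nu}\to z_\alpha$.

\medskip
\emph{Proof of i).} If $\xi_0\in\hat\Xi$, then $\cQ_K^*\leq\cQ_K(\xi_0)$. This and Theorem \ref{thm:expansion} \emph{i}) give the bound. Since $\tau_\cQ\geq0$ and $\tau_\cQ(\xi_0)=0$, \eqref{eq:expansion} gives $Z^*=N_\cQ+o_P(1)$, and hence the limit.

\medskip
\emph{Proof of ii).} Suppose that $d(P,P_{\xi_i})\to0$ for some $\xi_i\in\Xi$. Then $P$ gives no mass to hyperplanes, and $P_{\xi_i}\Rightarrow P$ by the Cram\'er--Wold device. The family $\cF$ is compact, so $F_i\to F\in\cF$ along a subsequence. The convergence of types theorem \cite{Bill} says that if a sequence of laws and a sequence of their affine images both have limits not carried by a hyperplane, then the two limits are invertible affine images of each other. So $P$ is a null law. For an alternative, therefore, $\inf_\Xi d(P,P_\xi)>0$. By \eqref{eq:VC}, $\hat\Xi$ is then empty with probability tending to one.

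\medskip
\emph{Proof of iii).} Take any sequence of laws $P\in\mathcal A_K(\tau)$. Along indices with $\Xi_P=\emptyset$, the power tends to one by Theorem \ref{thm:expansion} \emph{i}). Otherwise let $\xi\in\Xi_P$. For large $n$ we have $n\,d^2(P,P_\xi)\leq4\log n<\tau\sqrt{2\nu}$, so the definition of $\Delta_K$ forces $\tau_\cQ(\xi)\geq\tau$. Theorem \ref{thm:expansion} now gives $Z^*\geq N_\cQ+\tau-o_P(1)$.

\medskip
\emph{Proof of iv).} Fix $\xi_0\in\Xi$ and $\tau'>\tau$; constants may now depend on $\tau'$. Write $P_0=P_{\xi_0}$ and $W_0=W_{\xi_0}$, and define $\rho$ by $n\rho^2=\tau'\sqrt{2\nu}$. The condition on $\beta$ gives $K\rho\leq Cn^{-c}$. Let $a\in\R^\nu$ have independent entries, uniform on $\{\pm\rho/\sqrt\nu\}$. Put $h=a^T\bpi_K$ and $dP_a=(1+h\circ W_0)\,dP_0$.

Consider all vectors $y$ of the forms $\bpi_K(w)$, $\bpi_K(w)-\bpi_K(w')$ and $\theta_K(P_0,\xi)$ with $\xi\in\Xi$. By \eqref{eq:lip} and Lemma \ref{lem:entropy}, they have an $n^{-2}$-net of size $n^C$. By Hoeffding's inequality and a union bound, the event
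\begin{equation}\label{eq:good}
|a^Ty|\leq\rho\,\nu^{-1/2}(\|y\|+1/n)\log n\quad\text{for all such }y
\end{equation}
has probability tending to one. We condition $a$ on this event. Then
\begin{equation}\label{eq:h}
|h|\leq2\rho\log n,\qquad |h(w)-h(w')|\leq C\rho\,\{K\dist(w,w')+1/n\}\log n .
\end{equation}
In particular, $P_a$ is an atomless probability law for large $n$.

\emph{Separation from the null.} Suppose that $\xi\in\Xi$ has $\|\theta_K(P_a,\xi)\|\leq\rho$ and $d(P_a,P_\xi)\leq\rho$. Then $d(P_0,P_\xi)\leq2\rho$. After rotating $\xi$, \eqref{eq:stab} gives $\int\dist(W_\xi,W_0)\,dP_0\leq110\rho$. Write
\[
\theta_K(P_a,\xi)=\theta_K(P_0,\xi)+a+\zeta,\qquad \zeta=\int h(W_0)\{\bpi_K(W_\xi)-\bpi_K(W_0)\}\,dP_0 .
\]
By \eqref{eq:lip} and \eqref{eq:h},
\[
\|\zeta\|\leq C\sqrt\nu\,K\rho^2\log n,\qquad |a^T\zeta|\leq C\rho^2(K\rho+1/n)(\log n)^2=o(\rho^2).
\]
Also $\|\theta_K(P_0,\xi)\|\leq2\rho+\|\zeta\|$, so \eqref{eq:good} gives
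\[
|a^T\theta_K(P_0,\xi)|\leq C\rho^2\{\nu^{-1/2}\log n+K\rho(\log n)^2\}=o(\rho^2).
\]
Hence $\rho\|\theta_K(P_a,\xi)\|\geq a^T\theta_K(P_a,\xi)\geq(1-o(1))\rho^2$, uniformly in $a$ and $\xi$. It follows that $\Delta_K(P_a)\geq(1-o(1))\rho$, and so $P_a\in\mathcal A_K(\tau)$ for large $n$.

\emph{The likelihood ratio.} Let $L$ be the density of the mixture of the $P_a^n$ with respect to $P_0^n$. The conditioning costs a factor $1+o(1)$. So, with $a$ and $a'$ independent and unconditioned,
\[
\E_0L^2\leq(1+o(1))\,\E e^{na^Ta'}=(1+o(1))\cosh^\nu(n\rho^2/\nu)\leq(1+o(1))\,e^{\tau'^2}.
\]
Let $S=(n\sqrt{2\nu})^{-1}\sum_{i\neq j}\bpi_K(W_0(X_i))^T\bpi_K(W_0(X_j))$. Under $P_0$, Lemma \ref{lem:clt} gives $S\Rightarrow N(0,1)$. Under $P_a$, $\sqrt{2\nu}\,S$ is the sum of the last three terms of \eqref{eq:hoeffding}, with $\theta_{\xi_0}=a$. Lemma \ref{lem:clt} applies because $\|\theta_{2K}(P_a,\xi_0)\|=\rho\leq\kappa$. The linear term of $S$ has variance at most $Cn\rho^2/\nu\to0$. Thus $S\Rightarrow N(\tau',1)$ along every sequence of vectors $a$ satisfying \eqref{eq:good}, and so also under the mixture.

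Let $N\sim N(0,1)$ and $\Lambda=\exp(\tau'N-\tau'^2/2)$. For bounded continuous $g$, expanding the square and using the last paragraph gives
\[
\limsup\E_0(L-g(S))^2\leq\E(\Lambda-g(N))^2 .
\]
The right side can be made arbitrarily small. Hence $\E_0(L-t)_+\to\E(\Lambda-t)_+$ for every $t>0$. Take $t=\exp(\tau'z_\alpha-\tau'^2/2)$. A test $\psi$ of asymptotic level $\alpha$ has average power
\[
\E_0\psi L\leq t\,\E_0\psi+\E_0(L-t)_+\leq t\alpha+\E(\Lambda-t)_++o(1)=\Phi(\tau'-z_\alpha)+o(1).
\]
Letting $\tau'$ decrease to $\tau$ completes the proof. \qed

\end{document}
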